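\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm D}
\newcommand{\M}{\mathcal M}
\newcommand{\Ly}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\setlist[enumerate]{label=(\roman*)}

\title[An optimal inertial Bregman proximal algorithm]{An optimal inertial Bregman proximal algorithm for relatively smooth problems with application to entropy-smooth minimization}
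\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bregman proximal algorithm, inertial effects, acceleration, block relative smoothness, entropy, oracle complexity}
\subjclass[2020]{90C06, 90C25, 90C26, 90C60}

\begin{document}

\begin{abstract}
We show that a Euclidean inertial term accelerates the quadratic part of an arbitrary Bregman kernel. Let a convex function be smooth relative to a $\sigma$-strongly convex Legendre kernel $h$, and set $\psi=h-\frac\sigma2\|\cdot\|^2$. We give an algorithm whose error after $k$ gradient evaluations is at most $2\D_\psi(x^\star,x^0)/k+2\sigma\|x^\star-x^0\|^2/k^2$, with no further condition on $h$. We also give a randomized block version and a consequence for nonconvex problems. As an application, we determine the optimal rate of first-order methods in high dimension for every kernel $\sum_j\varphi(x_j)$ on $\R^n_+$ with $1/\varphi''$ concave. For solutions of norm at most $R\sqrt n$, this rate is $nR^2\varphi''(R/\sqrt k)/k^2$ up to absolute constants. In particular, convex functions that are smooth relative to the Shannon entropy can be minimized at the rate $k^{-3/2}$, and no deterministic or randomized method does better.
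\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
We study how much inertia can speed up the minimization of $f+g$, where $f$ is smooth relative to a kernel $h$, possibly only block by block, and $g$ is nonsmooth. Relative smoothness \cite{BBT,LFN} replaces the quadratic upper model of $f$ by a Bregman distance $\D_h$. It thereby covers objectives with unbounded curvature, such as those arising in information theory, inverse problems, and matrix factorization.

In the \emph{Euclidean setting}, the benefit of inertia is well understood. It improves the convex rate from $1/k$ to the optimal $1/k^2$ \cite{Nes83,FISTA}, and the same holds for randomized block methods \cite{Nes12}. In the \emph{non-Euclidean setting}, the Bregman proximal gradient method has error at most $\D_h(x^\star,x^0)/k$ \cite{BBT,LFN}. Dragomir et al.\ \cite{DTAB} proved that no Bregman first-order method improves on this order over the class of all kernels. Faster rates are known under additional hypotheses: a Lipschitz gradient \cite{AT}, a triangle scaling inequality \cite{HRX,GP}, or a bounded local distortion of the Bregman distance \cite{Scieur}; see also \cite{YTT}. For the Shannon entropy, the uniform triangle scaling exponent is $1$, which gives only $1/k$.

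Ahookhosh, Hien, Gillis, and Patrinos \cite{AHGP} combined the two geometries in their block inertial Bregman proximal algorithm (BIBPA). Its proximal term is a Bregman distance, but its inertial force $\alpha(x^k-x^{k-1})$ is Euclidean, with $|\alpha|<\sigma/2$ for a $\sigma$-strongly convex kernel. Their analysis shows that this force preserves convergence, but not that it improves the rate. We ask what such a force can achieve. The answer is that, in a suitably modified step, it fully accelerates the part $\frac\sigma2\|\cdot\|^2$ of the kernel, however irregular the remainder is. Since a kernel can always be enlarged, this also accelerates problems whose natural kernel is not strongly convex.

\subsection{Contribution}
We obtain three results.
\begin{enumerate}[label=\arabic*),wide]
\item (\emph{Acceleration for arbitrary strongly convex kernels}) With $\psi:=h-\frac\sigma2\|\cdot\|^2$, Algorithm~\ref{alg:one} satisfies
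\begin{equation}\label{eq:intro}
(f+g)(x^k)-(f+g)(u)\le \frac{2\D_\psi(u,x^0)}{k}+\frac{2\sigma\|u-x^0\|^2}{k(k+1)}
\end{equation}
on convex problems, for every feasible $u$ (Theorem~\ref{thm:main}). Thus the barrier of \cite{DTAB} concerns only the nonquadratic part of the kernel. Neither coefficient in \eqref{eq:intro} can be reduced in order while the other is kept (Corollary~\ref{cor:sharp}). The bound also yields an accelerated complexity estimate for relatively weakly convex problems (Corollary~\ref{cor:nonconvex}).

\item (\emph{Acceleration under block relative smoothness}) With $N$ blocks, each having its own kernel, a randomized algorithm attains a bound of the same order using $Nk$ partial gradients, up to logarithmic factors (Theorem~\ref{thm:block}).

\item (\emph{Optimal rates for entropy-type kernels}) For each kernel $\sum_j\varphi(x_j)$ with $1/\varphi''$ concave, we prove matching upper and lower bounds of order $nR^2\varphi''(R/\sqrt k)/k^2$, where $R\sqrt n$ bounds the norm of a solution (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is Nesterov's rate with the Lipschitz constant replaced by the curvature of the kernel at $R/\sqrt k$. For the Shannon entropy the rate is $k^{-3/2}$, and the upper bound extends to the von Neumann entropy.
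\end{enumerate}

\subsection{Related works}
Our step differs from that of \cite{AHGP} in three ways: the inertial parameter tends to $\sigma$, the gradient is evaluated at a point extrapolated through the mirror map, and a vanishing force pulls the iterates toward $x^0$. The last device is borrowed from stabilized online mirror descent \cite{FHPF}. Other inertial Bregman methods \cite{MOPS,BMME} extrapolate in the primal space and restrict the extrapolation by a line search, which we do not need.

Bounds that add an accelerated and a nonaccelerated term go back to Lan \cite{Lan}, where the second term accounts for nonsmoothness and noise. They also appear in \cite{CLO} for a sum of two operators that are evaluated separately. In \eqref{eq:intro} only the kernel is split; no decomposition of $f$ is assumed. Our block algorithm has the two-loop form of Catalyst \cite{LMH}, and its inner loop is randomized Bregman coordinate descent \cite{HR,GLLC}.

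The lower bound of \cite{DTAB} uses a kernel constructed together with the objective and a restricted class of methods. Ours holds for a prescribed kernel known to the method, and for all randomized methods. It follows the local smoothing strategy of Guzm\'an and Nemirovski \cite{GN}, with a Bregman envelope \cite{BCN} as the smoothing.

\subsection{Organization}
Section~\ref{sec:prob} states the problem and explains how kernels are split. Section~\ref{sec:alg} presents the algorithms and their rates. Section~\ref{sec:app} treats entropy-type kernels and proves the lower bound. Section~\ref{sec:final} discusses the scope of the results.

\section{Problem statement and kernel splitting}\label{sec:prob}
Let $\bm x=(x_1,\dots,x_N)$ with $x_i\in\R^{n_i}$ and $n=\sum_in_i$, and let $h(\bm x)=\sum_ih_i(x_i)$. Our problem is
\begin{equation}\label{eq:P}
\operatorname*{minimize}_{\bm x\in\dom h}\ \ \Phi(\bm x):=f(\bm x)+g(\bm x),\qquad g(\bm x):=\sum_{i=1}^Ng_i(x_i).
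\end{equation}

\begin{ass}[requirements for problem \eqref{eq:P}]\label{ass:basic}
For $i=1,\dots,N$:
\begin{enumerate}
\item $h_i$ is a closed Legendre function \cite[Section 26]{Roc} that is $\sigma_i$-strongly convex, with $\sigma_i>0$; we write $C_i:=\operatorname{int}\dom h_i$ and $C:=\prod_iC_i$;
\item $g_i$ is proper, lower semicontinuous (lsc), and convex, and $\dom g_i\cap C_i\neq\emptyset$;
\item\label{ass:smooth} $f$ is finite on $\dom h$ and differentiable on $C$, and $h-f$ is convex on $C$ with respect to the $i$-th block when the other blocks are fixed;
\item\label{ass:convex} $f$ is convex on $\dom h$.
\end{enumerate}
\end{ass}

\subsection{Notation}
For a function $\chi$ differentiable at $\bm x$, we write $\D_\chi(\bm y,\bm x):=\chi(\bm y)-\chi(\bm x)-\ip{\nabla\chi(\bm x)}{\bm y-\bm x}$. The partial gradient with respect to the $i$-th block is $\nabla_i$. We set $\ip{\bm x}{\bm y}_\sigma:=\sum_i\sigma_i\ip{x_i}{y_i}$, with associated norm $\|\cdot\|_\sigma$. The vector of ones is $\bm 1$, and scalar functions act on vectors entrywise.

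\subsection{Block relative smoothness and the residual kernel}
Assumption~\ref{ass:basic}\ref{ass:smooth} is the block relative smoothness of \cite{AHGP} for kernels that depend only on their own block, with the constants $L_i$ absorbed into $h_i$. If $\bm x,\bm y\in C$ differ only in block $i$, it gives
\begin{equation}\label{eq:descent}
f(\bm y)\le f(\bm x)+\ip{\nabla_if(\bm x)}{y_i-x_i}+\D_{h_i}(y_i,x_i).
\end{equation}

\begin{defin}[residual kernel]
The \emph{residual kernel} of $h$ is $\psi:=h-\frac12\|\cdot\|_\sigma^2$. Its blocks are $\psi_i:=h_i-\frac{\sigma_i}2\|\cdot\|^2$.
\end{defin}

The function $\psi$ is convex, and $\D_h(\bm y,\bm x)=\D_\psi(\bm y,\bm x)+\frac12\|\bm y-\bm x\|_\sigma^2$. We use the following standard property (cf.\ \cite{CT}) both for $h$ and for the individual $h_i$. It also shows that all the iterations below are well defined.

\begin{fact}[three-point inequality]\label{fact:three}
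Let $G$ be proper, lsc, and convex with $\dom G\cap C\ne\emptyset$, and let $c>0$. Then $G+ch$ has a unique minimizer $\bm x^+$, this point lies in $C$, and
\[
(G+ch)(\bm x^+)+c\D_h(\bm v,\bm x^+)\le(G+ch)(\bm v)\qquad\text{for all }\bm v\in\dom h .
\]
\end{fact}
\begin{proof}
Strong convexity gives existence and uniqueness. By \cite[Theorems 23.8 and 26.1]{Roc}, $\bm x^+\in C$ and $-c\nabla h(\bm x^+)\in\partial G(\bm x^+)$. The claim is the corresponding subgradient inequality.
\end{proof}

\subsection{Motivating example: entropy-type kernels}

\begin{defin}[entropy-type function]
A function $\varphi\in\mathcal C^2(0,\infty)$ is of \emph{entropy type} if $\varphi''>0$ and $1/\varphi''$ is concave. We write $h_\varphi(\bm x)$ for the sum of $\varphi$ over the entries of $\bm x$.
\end{defin}

Concavity of $1/\varphi''$ is the criterion of \cite{BB} for joint convexity of $\D_\varphi$. Examples are $t\log t$ and $t^p$ with $1<p\le2$. A positive concave function $\theta$ on $(0,\infty)$ is nondecreasing, and $\theta(t)/t$ is nonincreasing. Hence
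\begin{equation}\label{eq:mono}
\varphi''(t)\ \text{is nonincreasing}\qquad\text{and}\qquad t\varphi''(t)\ \text{is nondecreasing.}
\end{equation}
In particular $\varphi''(t)\le\varphi''(1)/t$ on $(0,1]$, so $\varphi$ extends continuously to $0$.

For $\varphi(t)=t\log t$, a basic example of a function that is smooth relative to $h_\varphi$ is the Kullback--Leibler divergence $\mathrm{KL}(A\bm x,\bm b)$, where $A$ is column stochastic and $\bm b>0$ \cite{BBT}. Up to an affine term, this covers the negative mutual information of a channel. It also covers the subproblem $V\mapsto\mathrm{KL}(UVU^T,X)$ of symmetric nonnegative tri-factorization, for column stochastic $U$ and positive $X$.

We now enlarge $h_\varphi$ to a kernel with a small residual. Define
\[
\omega(t):=\begin{cases}t\log t-t+1,&0\le t\le1,\\ \frac12(t-1)^2,&t\ge1,\end{cases}
\]
and $\omega(t):=\infty$ for $t<0$.

\begin{prop}[splitting of entropy-type kernels]\label{prop:split}
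Let $\varphi$ be of entropy type, $\ell>0$, and $\sigma:=\varphi''(\ell)$. Set $h(\bm x):=\sigma\ell^2\ip{\bm 1}{\omega(\bm x/\ell)}$ and $\bm x^0:=\ell\bm1$. Then:
\begin{enumerate}
\item $h$ is Legendre and $\sigma$-strongly convex, and $h-h_\varphi$ is convex on $\R^n_+$;
\item for all $\bm u\ge0$, $\ \D_\psi(\bm u,\bm x^0)\le\frac12n\sigma\ell^2$ and $\|\bm u-\bm x^0\|^2\le\|\bm u\|^2+n\ell^2$.
\end{enumerate}
The same holds on positive semidefinite $n\times n$ matrices with the Frobenius norm, for $h_\varphi(X):=\tr\varphi(X)$, $h(X):=\sigma\ell^2\tr\omega(X/\ell)$, and $X^0:=\ell I$.
\end{prop}
\begin{proof}
The second derivative of $t\mapsto\sigma\ell^2\omega(t/\ell)$ is $\sigma\max\{\ell/t,1\}$. This is at least $\sigma$, and by \eqref{eq:mono} it is at least $\varphi''(t)$. Together with $\omega'(0^+)=-\infty$, this proves (i).

Since $\omega(1)=\omega'(1)=0$, an entry $\ell t$ of $\bm u$ contributes $\sigma\ell^2[\omega(t)-\frac12(t-1)^2]$ to $\D_\psi(\bm u,\bm x^0)$. The bracket is convex, equals $\frac12$ at $t=0$, and vanishes for $t\ge1$, so it is at most $\frac12$. The second inequality in (ii) follows from $\ip{\bm u}{\bm x^0}\ge0$.

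For matrices, convexity and the Legendre property pass from a scalar function to its trace function \cite{Lewis}, and the computation for (ii) applies to the eigenvalues.
\end{proof}

Decreasing $\ell$ thus makes the bound on the residual distance smaller and $\sigma$ larger. The algorithms of the next section exploit this trade-off.

\section{Accelerated inertial Bregman proximal algorithm}\label{sec:alg}
Fix $\bm x^{-1}=\bm x^0\in C$, and abbreviate $B(\bm w):=\D_\psi(\bm w,\bm x^0)$. For $k\ge0$ and given $\bm x^k,\bm x^{k-1}\in C$, set
\[
\gamma_k:=\frac{k+1}{k+2},\qquad\beta_k:=\frac{k-1}{k+2},\qquad\hat{\bm x}^k:=\bm x^k+\beta_k(\bm x^k-\bm x^{k-1}).
\]
The point $\hat{\bm x}^k$ may lie outside $\dom h$, and neither $f$ nor $h$ is evaluated there. Our proximal term is
\begin{equation}\label{eq:model}
\M_k(\bm w):=\D_\psi(\bm w,\bm x^k)+\frac{B(\bm w)}{k+1}+\frac1{2\gamma_k}\|\bm w-\hat{\bm x}^k\|_\sigma^2 .
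\end{equation}
Because $1+\frac1{k+1}=\frac1{\gamma_k}$, the function $\M_k-h/\gamma_k$ is affine on $\dom h$. Therefore
\beg{equation}\label{eq:model2}
\M_k(\bm w)=\M_k(\bm x^k)+\ip{\bm q^k}{\bm w-\bm x^k}+\tfrac1{\gamma_k}\D_h(\bm w,\bm x^k),
\end{equation}
where $\bm q^k:=\nabla\M_k(\bm x^k)$ has blocks
\[
q_i^k=\frac{\nabla\psi_i(x_i^k)-\nabla\psi_i(x_i^0)}{k+1}-\frac{\sigma_i\beta_k}{\gamma_k}(x_i^k-x_i^{k-1}).
\]
The last term is the inertial force of BIBPA with $\alpha_i^k=\sigma_i\beta_k$. We first state the method for a single block, writing $\sigma$ for $\sigma_1$.

\begin{algorithm}[ht]
\caption{Accelerated inertial Bregman proximal algorithm ($N=1$)}\label{alg:one}
\begin{algorithmic}[1]
\Require $\bm x^{-1}=\bm x^0\in C$
\For{$k=0,1,\dots$}
\State compute $\bm y^k\in C$ from $\nabla h(\bm y^k)=\nabla h(\bm x^k)+\sigma\beta_k(\bm x^k-\bm x^{k-1})$
\State $\bm x^{k+1}=\argmin_{\bm w}\big\{\ip{\nabla f(\bm y^k)+\bm q^k}{\bm w}+\frac1{\gamma_k}\D_h(\bm w,\bm x^k)+g(\bm w)\big\}$
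\EndFor
\end{algorithmic}
\end{algorithm}

We measure the quality of a step against a point $\bm v\in\dom h\cap\dom g$ by the \emph{defect}
\begin{equation}\label{eq:defect}
\varepsilon_k(\bm v):=\Phi(\bm x^{k+1})+\frac{B(\bm x^{k+1})}{k+1}+\frac1{\gamma_k}\D_h(\bm v,\bm x^{k+1})-\Phi(\bm v)-\M_k(\bm v).
\end{equation}
The point $\bm y^k$ is chosen so that the proximal term absorbs the whole linearization error of $f$, as the next lemma shows.

\begin{lem}[one-step inequality]\label{lem:step}
Under Assumption~\ref{ass:basic} with $N=1$, Algorithm~\ref{alg:one} satisfies $\varepsilon_k(\bm v)\le0$ for all $k\ge0$ and $\bm v\in\dom h\cap\dom g$.
\end{lem}
\begin{proof}
Let $Q(\bm w):=\D_\psi(\bm w,\bm x^k)+\frac12\|\bm w-\hat{\bm x}^k\|_\sigma^2$. This function is nonnegative and differs from $h$ by an affine function. The equation defining $\bm y^k$ says that $\nabla Q(\bm y^k)=0$. Hence $\bm y^k$ exists by Fact~\ref{fact:three}, and $Q(\bm w)=Q(\bm y^k)+\D_h(\bm w,\bm y^k)\ge\D_h(\bm w,\bm y^k)$. Since $\gamma_k\le1$, we obtain
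\begin{equation}\label{eq:absorb}
\M_k(\bm w)\ge\D_h(\bm w,\bm y^k)+\frac{B(\bm w)}{k+1}.
\end{equation}
Put $l(\bm w):=f(\bm y^k)+\ip{\nabla f(\bm y^k)}{\bm w-\bm y^k}$. By \eqref{eq:model2}, $\bm x^{k+1}$ minimizes $l+g+\M_k$. Fact~\ref{fact:three} and the convexity of $f$ give
\[
(l+g+\M_k)(\bm x^{k+1})+\tfrac1{\gamma_k}\D_h(\bm v,\bm x^{k+1})\le(l+g+\M_k)(\bm v)\le\Phi(\bm v)+\M_k(\bm v).
\]
By \eqref{eq:absorb} and \eqref{eq:descent}, $(l+g+\M_k)(\bm x^{k+1})\ge\Phi(\bm x^{k+1})+B(\bm x^{k+1})/(k+1)$, which proves the claim.
\end{proof}

Fix $\bm u\in\dom h\cap\dom g$, and define
\[
\tau_k:=\frac2{k+2},\qquad\bm z^k:=\bm x^k+\frac{k-1}2(\bm x^k-\bm x^{k-1}),\qquad\bm v^k:=(1-\tau_k)\bm x^k+\tau_k\bm u .
\]
Direct substitution shows that
\begin{equation}\label{eq:comb}
\hat{\bm x}^k=(1-\tau_k)\bm x^k+\tau_k\bm z^k,\qquad\bm x^{k+1}=(1-\tau_k)\bm x^k+\tau_k\bm z^{k+1}.
\end{equation}
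Our \emph{Lyapunov function} is
\begin{equation}\label{eq:lyap}
\Ly^k:=k(k+1)\big(\Phi(\bm x^k)-\Phi(\bm u)\big)+(k+1)B(\bm x^k)+2(k+1)\D_\psi(\bm u,\bm x^k)+2\|\bm u-\bm z^k\|_\sigma^2,
\end{equation}
where the first term is read as $0$ for $k=0$. Thus $\Ly^0=2B(\bm u)+2\|\bm u-\bm x^0\|_\sigma^2$. The residual kernel is evaluated at $\bm x^k$, and the quadratic part at $\bm z^k$. This separation is the reason why no triangle scaling is needed.

\begin{prop}[growth of the Lyapunov function]\label{prop:lyap}
Let Assumption~\ref{ass:basic} hold, and let $(\bm x^k)$ be any sequence in $C$ with $\bm x^{-1}=\bm x^0$ and $\bm x^k\in\dom g$ for $k\ge1$. Then, for all $k\ge0$,
\[
\Ly^{k+1}\le\Ly^k+2B(\bm u)+(k+1)(k+2)\,\varepsilon_k(\bm v^k).
\]
\end{prop}
\begin{proof}
The function
\[
\Lambda(\bm w):=\D_\psi(\bm w,\bm x^k)+\frac{B(\bm w)}{k+1}-\frac1{\gamma_k}\D_\psi(\bm w,\bm x^{k+1})
\]
is affine on $\dom h$, because the terms $\psi(\bm w)$ cancel. By \eqref{eq:comb}, $\bm v^k-\hat{\bm x}^k=\tau_k(\bm u-\bm z^k)$ and $\bm v^k-\bm x^{k+1}=\tau_k(\bm u-\bm z^{k+1})$. Hence \eqref{eq:defect} can be rewritten as
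\begin{equation}\label{eq:rewrite}
\Phi(\bm x^{k+1})+\frac{B(\bm x^{k+1})}{k+1}=\varepsilon_k(\bm v^k)+\Phi(\bm v^k)+\Lambda(\bm v^k)+\frac{\tau_k^2}{2\gamma_k}\big(\|\bm u-\bm z^k\|_\sigma^2-\|\bm u-\bm z^{k+1}\|_\sigma^2\big).
\end{equation}
Let $A:=(k+1)(k+2)$, so that $A(1-\tau_k)=k(k+1)$, $A\tau_k=2(k+1)$, and $A\tau_k^2/\gamma_k=4$. Convexity of $\Phi$ gives
\[
A\big(\Phi(\bm v^k)-\Phi(\bm u)\big)\le k(k+1)\big(\Phi(\bm x^k)-\Phi(\bm u)\big).
\]
Since $\Lambda$ is affine and $\Lambda(\bm x^k)\le B(\bm x^k)/(k+1)$,
\[
A\Lambda(\bm v^k)\le kB(\bm x^k)+2B(\bm u)+2(k+1)\D_\psi(\bm u,\bm x^k)-2(k+2)\D_\psi(\bm u,\bm x^{k+1}).
\]
Subtract $\Phi(\bm u)$ from \eqref{eq:rewrite}, multiply by $A$, and insert these two bounds. The result follows from $kB(\bm x^k)\le(k+1)B(\bm x^k)$.
\end{proof}

\subsection{Rate of convergence for one block}

\begin{thm}[acceleration for arbitrary kernels]\label{thm:main}
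Let Assumption~\ref{ass:basic} hold with $N=1$. For all $k\ge1$ and $\bm u\in\dom h\cap\dom g$, Algorithm~\ref{alg:one} satisfies
\[
\Phi(\bm x^k)-\Phi(\bm u)\le\frac{2\D_\psi(\bm u,\bm x^0)}k+\frac{2\sigma\|\bm u-\bm x^0\|^2}{k(k+1)}.
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:step} and Proposition~\ref{prop:lyap} give
\[
\Ly^k\le\Ly^0+2kB(\bm u)=2(k+1)B(\bm u)+2\sigma\|\bm u-\bm x^0\|^2.
\]
The last three terms of \eqref{eq:lyap} are nonnegative, so it remains to divide by $k(k+1)$.
\end{proof}

The bound never exceeds $2\D_h(\bm u,\bm x^0)/k$, and for $\psi=0$ it has the order and leading constant of FISTA \cite{FISTA}. The point $\bm u$ may lie on the boundary of $C$.

\begin{rem}[the range $|\alpha|<\sigma/2$ does not accelerate]
Take $h(x)=\frac12x^2$, $f(x)=\frac\lambda2x^2$ with $\lambda=1/(8k)$, $g=0$, and $x^{-1}=x^0=1$. With step sizes at most $1$ and $|\alpha|<\frac12$, BIBPA satisfies $|x^{j+1}-x^j|\le\frac12|x^j-x^{j-1}|+\lambda|x^j|$. By induction, $|x^j-x^{j-1}|\le4\lambda$ for $j\le k$. Hence $x^k\ge\frac12$ and $f(x^k)\ge1/(64k)$, whereas Theorem~\ref{thm:main} gives $2/k^2$.
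\end{rem}

\subsection{Rate of convergence for several blocks}
For $N>1$, the kernel $h$ need not control simultaneous changes of all blocks. We therefore keep $\bm q^k$ fixed during an epoch and update one random block at a time.

\begin{algorithm}[ht]
\caption{Block accelerated inertial Bregman proximal algorithm}\label{alg:block}
\begin{algorithmic}[1]
\Require $\bm x^{-1}=\bm x^0\in C\cap\dom g$ and integers $T_k\ge6N\log(k+2)$
\For{$k=0,1,\dots$}
\State $\bm w=\bm x^k$
\For{$t=1,\dots,T_k$}
\State draw $i\in\{1,\dots,N\}$ uniformly and independently
\State $w_i\gets\argmin_{z}\big\{\ip{\nabla_if(\bm w)+q_i^k}{z}+\frac1{\gamma_k}\big(\D_{h_i}(z,x_i^k)+\D_{h_i}(z,w_i)\big)+g_i(z)\big\}$
\EndFor
\State $\bm x^{k+1}=\bm w$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\E_k$ for the expectation conditional on the draws made before epoch $k$. All random variables below take finitely many values.

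\begin{lem}[defect of an epoch]\label{lem:epoch}
Under Assumption~\ref{ass:basic}, for each $\bm v\in\dom h\cap\dom g$ determined before epoch $k$, Algorithm~\ref{alg:block} satisfies
\[
\E_k\,\varepsilon_k(\bm v)\le\Big(1-\frac1{2N}\Big)^{T_k}\big(\Phi(\bm x^k)-\Phi(\bm v)-\ip{\bm q^k}{\bm v-\bm x^k}\big).
\]
\end{lem}
\begin{proof}
Put $H:=h/\gamma_k$, $H_i:=h_i/\gamma_k$, and $P:=\Phi+\M_k$. Write the separable function $g+\M_k$ as $\sum_iG_i$, and define
\[
b(\bm w):=P(\bm w)-P(\bm v)+\D_H(\bm v,\bm w).
\]
Let $\bm w^+$ result from updating block $i$ of $\bm w$. By \eqref{eq:model2}, $w_i^+$ minimizes $\ip{\nabla_if(\bm w)}{\cdot}+G_i+\D_{H_i}(\cdot,w_i)$, which is $2H_i$ plus a convex function. From \eqref{eq:descent}, $\gamma_k\le1$, and Fact~\ref{fact:three}, we get
\begin{align*}
P(\bm w^+)-P(\bm w)&\le\ip{\nabla_if(\bm w)}{w_i^+-w_i}+\D_{H_i}(w_i^+,w_i)+G_i(w_i^+)-G_i(w_i)\\
&\le\ip{\nabla_if(\bm w)}{v_i-w_i}+G_i(v_i)-G_i(w_i)+\D_{H_i}(v_i,w_i)-2\D_{H_i}(v_i,w_i^+).
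\end{align*}
The same inequality with $w_i$ in place of $v_i$ shows that $P(\bm w^+)\le P(\bm w)$. Consequently,
\begin{align*}
2\big(b(\bm w^+)-b(\bm w)\big)&\le P(\bm w^+)-P(\bm w)+2\D_{H_i}(v_i,w_i^+)-2\D_{H_i}(v_i,w_i)\\
&\le\ip{\nabla_if(\bm w)}{v_i-w_i}+G_i(v_i)-G_i(w_i)-\D_{H_i}(v_i,w_i).
\end{align*}
By convexity of $f$, the sum over $i$ of the last expression is at most $-b(\bm w)$. The average of $b(\bm w^+)$ over $i$ is therefore at most $(1-\frac1{2N})b(\bm w)$, whatever the sign of $b(\bm w)$. Iterating gives $\E_k\,b(\bm x^{k+1})\le(1-\frac1{2N})^{T_k}b(\bm x^k)$.

Finally, $\M_k\ge B/(k+1)$ implies $\varepsilon_k(\bm v)\le b(\bm x^{k+1})$, and \eqref{eq:model2} gives $b(\bm x^k)=\Phi(\bm x^k)-\Phi(\bm v)-\ip{\bm q^k}{\bm v-\bm x^k}$.
\end{proof}

\begin{thm}[acceleration under block relative smoothness]\label{thm:block}
Let Assumption~\ref{ass:basic} hold, let $\bm u$ solve \eqref{eq:P}, and put $\Delta_0:=e^{-T_0/(2N)}(\Phi(\bm x^0)-\Phi(\bm u))$. For all $k\ge1$, Algorithm~\ref{alg:block} satisfies
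\[
\E\,\Phi(\bm x^k)-\Phi(\bm u)\le\frac{4\D_\psi(\bm u,\bm x^0)}k+\frac{4\|\bm u-\bm x^0\|_\sigma^2+4\Delta_0}{k(k+1)}.
\]
\end{thm}
\begin{proof}
Since $\bm u$ is a solution, every term of \eqref{eq:lyap} is nonnegative. We apply Lemma~\ref{lem:epoch} in epoch $j$ with $\bm v=\bm v^j$. Using $\Phi(\bm v^j)\ge\Phi(\bm u)$, the formula for $\bm q^j$, and \eqref{eq:comb}, the last factor in that lemma, multiplied by $(j+1)(j+2)$, is at most
\[
W_j:=(j+1)(j+2)\big(\Phi(\bm x^j)-\Phi(\bm u)\big)+2\ip{\nabla\psi(\bm x^j)-\nabla\psi(\bm x^0)}{\bm x^j-\bm u}+4\ip{\bm z^j-\bm x^j}{\bm u-\bm x^j}_\sigma .
\]
For $j=0$, this equals $2(\Phi(\bm x^0)-\Phi(\bm u))$. For $j\ge1$, we use $j+2\le3j$ and
\begin{align*}
\ip{\nabla\psi(\bm x^j)-\nabla\psi(\bm x^0)}{\bm x^j-\bm u}&=\D_\psi(\bm u,\bm x^j)+B(\bm x^j)-B(\bm u),\\
4\ip{\bm z^j-\bm x^j}{\bm u-\bm x^j}_\sigma&\le2\|\bm u-\bm z^j\|_\sigma^2+6\|\bm u-\bm x^j\|_\sigma^2
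\end{align*}
to obtain $W_j\le3\Ly^j+6\|\bm u-\bm x^j\|_\sigma^2$.

Let $m:=\max_{1\le j\le k}\E\,\Ly^j$. By \eqref{eq:comb} and $\tau_0=1$, the point $\bm x^j$ is a convex combination of $\bm z^1,\dots,\bm z^j$ with deterministic weights. Hence $\E\|\bm u-\bm x^j\|_\sigma^2\le m/2$ and $\E\,W_j\le6m$ for $1\le j\le k$. Moreover,
\[
\Big(1-\frac1{2N}\Big)^{T_j}\le e^{-T_j/(2N)}\le(j+2)^{-3},\qquad\sum_{j\ge1}(j+2)^{-3}\le\int_{5/2}^\infty\frac{dt}{t^3}<\frac1{12}.
\]
Summing Proposition~\ref{prop:lyap} up to the index that attains $m$ yields
\[
m\le\Ly^0+2kB(\bm u)+2\Delta_0+\tfrac m2 .
\]
Thus $m\le4(k+1)B(\bm u)+4\|\bm u-\bm x^0\|_\sigma^2+4\Delta_0$, and the claim follows from \eqref{eq:lyap}.
\end{proof}

With the smallest admissible $T_j$ for $j\ge1$, the first $k$ epochs use $T_0+O(Nk\log(k+1))$ partial gradients. The term $\Delta_0$ decays exponentially in $T_0/N$.

\subsection{Complexity for nonconvex problems}
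Let $N=1$ and $0<\rho\le\sigma$, and put $\chi:=\psi+\frac\rho2\|\cdot\|^2$. We replace Assumption~\ref{ass:basic}\ref{ass:convex} by the weaker requirement that $f+\chi$ be convex on $\dom h$. For $\bm x\in C\cap\dom g$, consider the gap
\[
\mathcal G(\bm x):=\Phi(\bm x)-\inf_{\bm u\in\dom h}\{\Phi(\bm u)+2\D_\chi(\bm u,\bm x)\}\ge0 .
\]
The function in braces is convex, so $\mathcal G(\bm x)=0$ if and only if $0\in\nabla f(\bm x)+\partial g(\bm x)$. Starting from $\bar{\bm x}^0\in C\cap\dom g$, let $\bar{\bm x}^{j+1}$ be the result of $k=\lceil4\sqrt{\sigma/\rho}\,\rceil$ iterations of Algorithm~\ref{alg:one}, run from $\bar{\bm x}^j$ with smooth term $f+\D_\chi(\cdot,\bar{\bm x}^j)$ and kernel $2h$.

\begin{cor}[relatively weakly convex problems]\label{cor:nonconvex}
In this setting, $\min_{j<J}\mathcal G(\bar{\bm x}^j)\le(\Phi(\bar{\bm x}^0)-\inf\Phi)/J$ for all $J\ge1$.
\end{cor}
\begin{proof}
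The smooth term is convex. It is smooth relative to $2h$, because $h-f$ and $h-\chi$ are convex. Theorem~\ref{thm:main} gives, for every feasible $\bm u$,
\[
\Phi(\bar{\bm x}^{j+1})\le\Phi(\bm u)+\D_\chi(\bm u,\bar{\bm x}^j)+\frac4k\D_\psi(\bm u,\bar{\bm x}^j)+\frac{4\sigma}{k^2}\|\bm u-\bar{\bm x}^j\|^2\le\Phi(\bm u)+2\D_\chi(\bm u,\bar{\bm x}^j).
\]
Hence $\Phi(\bar{\bm x}^{j+1})\le\Phi(\bar{\bm x}^j)-\mathcal G(\bar{\bm x}^j)$, and we sum over $j$.
\end{proof}

The same argument with the noninertial bound $\D_h/k$ needs $k$ of order $\sigma/\rho$. The square-root saving, known in the Euclidean case \cite{Paq}, therefore persists for every kernel.

\section{Application to entropy-smooth minimization}\label{sec:app}
Let $\varphi$ be of entropy type. We call $f:\R^n_+\to\R$ \emph{$\varphi$-smooth} if it is differentiable on $\R^n_{++}$ and $h_\varphi-f$ is convex there. A smoothness constant can be absorbed into $\varphi$. We choose the threshold $\ell$ of Proposition~\ref{prop:split} so that the two terms of Theorem~\ref{thm:main} have the same order.

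\begin{thm}[upper bound]\label{thm:upper}
Let $f$ be convex and $\varphi$-smooth, and let $g$ be proper, lsc, and convex with $\dom g\cap\R^n_{++}\ne\emptyset$. Given $k\ge1$ and $R>0$, run Algorithm~\ref{alg:one} with the kernel and initial point of Proposition~\ref{prop:split} for $\ell=R/\sqrt k$. Then
\begin{equation}\label{eq:upper}
\Phi(\bm x^k)-\Phi(\bm u)\le\frac{3nR^2\,\varphi''(R/\sqrt k)}{k^2}\qquad\text{for all }\bm u\ge0\text{ with }\|\bm u\|^2\le nR^2.
\end{equation}
The same holds on positive semidefinite $n\times n$ matrices, for the kernel $\tr\varphi(X)$ and the Frobenius norm.
\end{thm}
\begin{proof}
Proposition~\ref{prop:split}(i) verifies Assumption~\ref{ass:basic}. By Theorem~\ref{thm:main}, Proposition~\ref{prop:split}(ii), and $\ell^2=R^2/k$, the error is at most
\[
\frac{n\sigma\ell^2}k+\frac{2\sigma n(R^2+\ell^2)}{k(k+1)}=\frac{3n\sigma R^2}{k^2}.\qedhere
\]
\end{proof}

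For $\varphi(t)=t^p$ with $1<p\le2$, the rate is $k^{-1-p/2}$. For the Shannon and von Neumann entropies, the bound is $3nR/k^{3/2}$. On the unit simplex, $n\|\bm u\|^2-1$ is the $\chi^2$-divergence of $\bm u$ from the uniform distribution. If this divergence is at most $\kappa$, the choice $R=\sqrt{1+\kappa}/n$ gives the dimension-free bound $3\sqrt{1+\kappa}/k^{3/2}$.

If $f$ is only block smooth relative to $h_\varphi$ and $g=0$, the same computation with Theorem~\ref{thm:block} gives twice the right side of \eqref{eq:upper}, plus $4\Delta_0/k^2$, for a minimizer $\bm u$ after $k$ epochs.

\begin{rem}[closed-form steps]
The inverse of $\omega'$ is $\zeta(p)=e^p$ for $p\le0$ and $\zeta(p)=1+p$ for $p\ge0$. For $g=0$ and $\bm\xi^j:=\bm x^j/\ell$, the optimality conditions of Algorithm~\ref{alg:one} read
\begin{gather*}
\bm p^j=\omega'(\bm\xi^j)+\beta_j(\bm\xi^j-\bm\xi^{j-1}),\qquad\bm y^j=\ell\,\zeta(\bm p^j),\\
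\bm\xi^{j+1}=\zeta\Big(\bm p^j-\frac{\omega'(\bm\xi^j)-\bm\xi^j+\bm1}{j+2}-\frac{\gamma_j}{\sigma\ell}\nabla f(\bm y^j)\Big).
\end{gather*}
The update is thus multiplicative below the threshold $\ell$ and additive above it. A simplex constraint adds one scalar multiplier to the argument of $\zeta$ in the last formula.
\end{rem}

We next show that \eqref{eq:upper} is optimal for each $\varphi$. A \emph{first-order method} may use randomness, may perform arbitrary computations, and knows $\varphi$, $R$, and $k$. It accesses $f$ only through evaluations of partial gradients $\nabla_if$ at points of $\R^n_{++}$. When $N=1$, each evaluation also returns the value of $f$.

\begin{thm}[lower bound]\label{thm:lower}
Let $\varphi$ be of entropy type, let $R>0$, and let $k,N\ge1$. Suppose that all blocks have dimension $d\ge5\cdot10^6k^2$, so that $n=Nd$. For every first-order method that makes at most $Nk$ evaluations and returns $\bar{\bm x}\in\R^n_+$, there is a convex $\varphi$-smooth function $f$, having a minimizer $\bm u$ with $\|\bm u\|^2\le nR^2$, such that
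\[
\E\,f(\bar{\bm x})-f(\bm u)\ge4\cdot10^{-6}\;\frac{nR^2\,\varphi''(R/\sqrt k)}{k^2}.
\]
\end{thm}

The proof uses a smoothing that perturbs each coordinate by at most a constant factor, up to an additive error $\ell$.

\begin{lem}[local Bregman smoothing]\label{lem:smooth}
Let $\ell>0$ and $\eta:=\frac12\ell\varphi''(\ell)$. Let $m:\R^d\to\R_+$ be convex and $\eta$-Lipschitz with respect to $\|\cdot\|_1$, and define
\[
m^\varphi(x):=\inf_{w\in\R^d_{++}}\{m(w)+\D_{h_\varphi}(x,w)\},\qquad x\in\R^d_+ .
\]
Then:
\begin{enumerate}
\item $m^\varphi$ is convex and $\varphi$-smooth, and $0\le m^\varphi\le m$ on $\R^d_+$;
\item the infimum may be restricted to $W(x):=\{w\in\R^d_{++}:\frac12(x-\ell\bm1)\le w\le2x+\ell\bm1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
For scalars $a,b>0$ and $\theta:=1/\varphi''$, Taylor's formula gives
\[
\D_\varphi(a,b)=\int_0^1(1-t)\frac{(a-b)^2}{\theta(b+t(a-b))}\,dt .
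\]
The function $(p,q)\mapsto p^2/q$ is convex and nonincreasing in $q>0$, and $\theta$ is concave. Hence $\D_\varphi$ is jointly convex, also for $a=0$ by continuity. Thus $m^\varphi$ is convex, being a partial infimum of a convex function.

The function $h_\varphi-m^\varphi$ is a supremum of affine functions, so it is convex. Two finite convex functions with a differentiable sum are both differentiable, so $m^\varphi$ is differentiable on $\R^d_{++}$. The bound $m^\varphi\le m$ follows by letting $w\to x$, since $\D_\varphi(0,b)=\int_0^bt\varphi''(t)\,dt\to0$ as $b\to0$. This proves (i).

For (ii), we have $\partial_b\D_\varphi(a,b)=(b-a)\varphi''(b)$ for $a\ge0$. If $b>2a+\ell$, then by \eqref{eq:mono} this derivative is at least $\frac12b\varphi''(b)\ge\eta$. If $b<\frac12(a-\ell)$, then $a>\ell$, and the derivative is at most $-\frac12a\varphi''(a)\le-\eta$. Now let $w'$ be obtained by clipping each coordinate of $w$ to the bounds defining $W(x)$. Passing from $w$ to $w'$ lowers the Bregman term by at least $\eta\|w-w'\|_1$ and raises $m$ by at most this amount.
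\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction for one block.} Set
\[
\ell:=\frac R{\sqrt k},\quad\eta:=\tfrac12\ell\varphi''(\ell),\quad K:=8k+1,\quad s:=\Big\lfloor\frac d{5\cdot10^6k^2}\Big\rfloor,\quad\delta:=41\ell,\quad a:=2K\delta .
\]
From $K\le9k$ we get
\begin{equation}\label{eq:sizes}
Ks\le d/2,\qquad Ksa\le d\ell,\qquad Ksa^2\le82^2\cdot9^3k^2sR^2\le dR^2 .
\end{equation}
Draw disjoint $s$-element subsets $S_1,\dots,S_K$ of $\{1,\dots,d\}$ uniformly at random. Write $w(S)$ for the sum of the entries of $w$ indexed by $S$, and define
\[
p_0(w):=\eta sa\Big(\frac{\ip{\bm1}w}{d\ell}-1\Big),\qquad p_j(w):=\eta\big(sa-(j-1)s\delta-w(S_j)\big),\quad j=1,\dots,K.
\]
For $0\le j\le K$, let $m_j:=\max\{0,p_0,\dots,p_j\}$ and $F_j:=m_j^\varphi$. By \eqref{eq:sizes}, all coefficients of the $p_j$ lie in $[-\eta,\eta]$, so Lemma~\ref{lem:smooth} applies. Note that $F_j\le F_K$ and that $F_j$ depends only on $S_1,\dots,S_j$.

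Let $u$ equal $a$ on $\bigcup_jS_j$ and $0$ elsewhere. By \eqref{eq:sizes}, $m_K(u)=0$ and $\|u\|^2\le dR^2$. Hence $u$ minimizes $F_K$, with value $0$.

\emph{What a query reveals.} Call $x\in\R^d_+$ \emph{large} if $\ip{\bm1}x>5d\ell$, and call $S_j$ \emph{light for $x$} if $x(S_j)\le20s\ell$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $x$ is large. Every $w\in W(x)$ has $\ip{\bm1}w\ge2d\ell$, so $p_0(w)\ge\eta sa\ge p_j(w)$ for all $j\ge1$. Hence $F_K(x)=F_0(x)\ge\eta sa$.
\item Suppose that $S_j$ is light for $x$. Every $w\in W(x)$ has $w(S_j)\le41s\ell=s\delta$, so $p_j(w)\ge\eta s(a-j\delta)\ge p_l(w)$ for all $l>j$. Hence $F_K(x)=F_j(x)\ge\frac12\eta sa$.
\end{enumerate}
If moreover $x\in\R^d_{++}$, then $x$ minimizes the nonnegative differentiable function $F_K-F_j$, with $j=0$ in case (a). The gradients of $F_K$ and $F_j$ therefore agree at $x$ as well.

\emph{Exposure of the sets.} Let $f(\bm x):=\sum_{i=1}^NF_K^{(i)}(x_i)$, where the $F_K^{(i)}$ are independent copies of $F_K$. This function is convex and $\varphi$-smooth, and it has a minimizer $\bm u$ with $f(\bm u)=0$ and $\|\bm u\|^2\le nR^2$. An evaluation in block $i$ is determined by the value and gradient of $F_K^{(i)}$ at $x_i$.

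Fix $i$, and condition on the randomness of the method and on the sets of all other blocks. We process, in order, the points $x_i$ of the first $4k$ evaluations in block $i$. If the method stops after at most $4k$ evaluations in this block, we also process $\bar x_i$. For a large point we do nothing. For any other point we expose the next unexposed sets, one at a time, until one is light for it. We say that block $i$ \emph{fails} if the $K$ sets run out first.

Until a failure occurs, (a) and (b) show that all answers are determined by the exposed sets, and so is the point being processed. The next set is therefore uniform among the $s$-element subsets of the remaining indices, of which there are at least $d/2$. If the point $x$ is not large, the conditional mean of $x(S_j)$ is at most $10s\ell$. By Markov's inequality, $S_j$ is light with conditional probability at least $\frac12$.

At most $4k+1$ points are processed, so a failure requires at most $4k$ light sets among $K=8k+1$ trials. Comparison with $K$ fair coin tosses shows that block $i$ fails with probability at most $\frac12$.

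\emph{Conclusion.} At most $N/4$ blocks receive more than $4k$ evaluations. The expected number of blocks that receive at most $4k$ evaluations and do not fail is thus at least $N-N/4-N/2=N/4$. For each such block, (a) or (b) applies to $\bar x_i$ and gives
\[
F_K^{(i)}(\bar x_i)\ge\tfrac12\eta sa=\tfrac{41}2Ks\ell^2\varphi''(\ell)\ge164\,sR^2\varphi''(\ell).
\]
The other blocks contribute nonnegative terms. Since $s\ge d/(10^7k^2)$,
\[
\E\,f(\bar{\bm x})\ge41NsR^2\varphi''(\ell)\ge4\cdot10^{-6}\,nR^2\varphi''(\ell)/k^2 .
\]
This expectation includes the random sets, so the bound holds for some fixed choice of them.
\end{proof}

For $N=1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the optimal rate up to absolute constants. For $N>1$, they show that Algorithm~\ref{alg:block} is optimal up to logarithmic factors. They also imply that the general bound of Theorem~\ref{thm:main} is sharp.

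\begin{cor}[sharpness of the two terms]\label{cor:sharp}
Let $a_k,b_k\ge0$. Suppose that, for every problem satisfying Assumption~\ref{ass:basic} with $N=1$ and every solution $\bm u$, a method that knows $h$ and uses $k$ gradient evaluations has expected error at most $a_k\D_\psi(\bm u,\bm x^0)+b_k\sigma\|\bm u-\bm x^0\|^2$. Then
\[
(a_k+2b_k)\,b_k\ge c\,k^{-3}
\]
for an absolute constant $c>0$. In particular, $b_k=O(k^{-2})$ forces $a_k=\Omega(k^{-1})$, and $a_k=O(k^{-1})$ forces $b_k=\Omega(k^{-2})$.
\end{cor}
\begin{proof}
Take $\varphi(t)=t\log t$, $R=1$, and $n\ge5\cdot10^6k^2$. For any $\ell>0$, run the method with the kernel and initial point of Proposition~\ref{prop:split}, for which $\sigma=1/\ell$. On the functions of Theorem~\ref{thm:lower}, its expected error is at most $n[(a_k/2+b_k)\ell+b_k/\ell]$. The bracket is therefore at least $4\cdot10^{-6}k^{-3/2}$ for every $\ell>0$. Its infimum over $\ell$ is $\sqrt{2(a_k+2b_k)b_k}$, which proves the claim.
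\end{proof}

\section{Final remarks}\label{sec:final}
A Euclidean inertial force accelerates the quadratic part of any strongly convex Legendre kernel, provided that the gradient is taken at the mirror-extrapolated point and the step is stabilized. The residual kernel contributes only an additive term of order $1/k$. Moving curvature from the residual to the quadratic part then gives the optimal rate for every entropy-type kernel, including $k^{-3/2}$ for the Shannon entropy.

Some restrictions remain. Theorem~\ref{thm:upper} uses the horizon and a bound on the norm of a solution to choose its kernel, and the lower bound requires dimension of order at least $k^2$. Our block result uses random block selection and kernels that depend only on their own block, and it loses logarithmic factors. We make no acceleration claim for cyclic updates with the nonseparable kernels of \cite{AHGP}, or for nonconvex $g$.

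\end{document}
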